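# Guaranteed Target Encapsulation by Non-Communicating Robots with Drifting Headings and Sensor Error σ Scales to Θ(1/σ) Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how many identical non-communicating robots can encapsulate targets without collisions, with probability one, when their sensors are imperfect. The $n$ robots move simultaneously and measure summed signals of finite range. Every reading has an arbitrary error of at most $\sigma$. Headings drift by a random angle of full support, such as a Gaussian of arbitrarily small variance. In a square workspace whose targets are at least a constant times $n$ from each other and from the boundary, the limit is $n=\Theta(1/\sigma)$. Above the limit, every controller collides or stalls forever with positive, possibly very small, probability. Unlimited memory, computation, randomness and sensors do not help. Below the limit, a memoryless controller with a constant number of threshold sensors succeeds from every suitably spaced start. The limit disappears if each robot has one on/off signal, or if the robots take turns.

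## I. Introduction

Minimalistic swarms are attractive because one simple rule is meant to serve any number of robots. Sinhmar and Kress-Gazit [1] give such a rule for finding and encapsulating targets. Their robots have no memory, exchange no messages, and sense only the total strength of nearby signals.

The safety and liveness arguments of [1] assume exact readings. Noise is examined by simulation, where no collisions between robots were seen at any noise level. The authors suggest that noise with known bounds can be handled by adjusting the safety thresholds.

We ask whether safety and liveness can both survive bounded errors in a swarm of any size. They cannot, once the errors have an absolute floor and headings drift. A long ring of robots looks locally like a straight row, so its members cannot tell the inside from the outside. Any rule that keeps them moving may move them all inward until they collide. We show that, up to a constant factor in the swarm size, nothing else stands in the way.

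**Related work:** The follow-up [2] adds obstacles and overlapping target signals, and again states its guarantees for noiseless sensors. For robots with one binary line-of-sight sensor, [3] exhibits deadlocks and [4] rules out every two-mode aggregation controller. Those results concern a small family of memoryless rules.

Measurement errors in point convergence are studied in [5], [6]. The closest result we know is that of Kirkpatrick et al. [6]: with slightly imprecise perception and unbounded asynchrony, oblivious robots cannot converge while preserving visibility. Our lower bound holds in synchronous rounds, allows memory and randomization, and is matched by a controller.

We borrow several ideas. Making anonymous agents on a ring behave alike goes back to Angluin [7], and to Itai and Rodeh [8] for randomized agents. Regular polygons play this role for robots in [9]. Heading drift is a random version of the changing local frames in [6], [10]. Our controller relies on a sharp corner of a convex hull, as in gathering algorithms [11], and on reciprocal half-plane constraints, as in [12]. The on/off signal is a light in the sense of [13].

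**Contribution:** Under the assumptions of Section II we prove three things.

1. If $n\sigma$ exceeds a constant, no controller for identical non-communicating robots is both safe and live with probability one.
2. If $n\sigma$ is below a smaller constant, a memoryless controller is both. Minimalistic robots therefore reach the largest possible swarm size, up to a constant factor.
3. An on/off signal, taking turns, or purely multiplicative error on the robot signal each removes the limit.

These results concern success with probability one. We do not show that failure is likely above the limit, and we give no efficient bound on the completion time below it.

## II. Preliminaries

### A. Environment and Robot Model

We follow [1], with changes that are pointed out below.

**Workspace and targets:** The workspace $E$ is a square. It contains $m\ge1$ identical static targets with centers $\mathbf c_g$.

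**Robot:** There are $n$ disk robots of radius $r$, with sensors fixed to their bodies. The center of a robot must stay at least $r_r^{\rm safe}$ from the other robot centers, $r_g^{\rm safe}$ from the target centers, and $r_e^{\rm safe}$ from $\partial E$.

**Signal sources:** The true readings of a sensor at the point $\mathbf a$ are

$$z_r=\sum_{\text{other robots }j}B_r(\|\mathbf a-\mathbf c_j\|),\qquad z_g=\sum_g B_g(\|\mathbf a-\mathbf c_g\|),\qquad z_e=\int_{\partial E}B_e(\|\mathbf a-\mathbf y\|)\,|d\mathbf y|.$$

The three signals have ranges $\beta_r,\beta_g,\beta_e$. A robot cannot modulate its own signal.

**Sensor error:** A robot receives values $\tilde z$ with $|\tilde z-z|\le\sigma$, where $0<\sigma\le1$. The errors may depend in any way on the present and past states. The noise in [1] is instead multiplicative; we return to that case in Section VII.

**Rounds:** In each round, all robots do the following simultaneously.

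1. The heading drifts by a random angle.
2. The sensors are read.
3. The robot turns by a chosen angle $\theta$ and moves forward by a chosen distance $d\in[0,d_{\max}]$.

The drifts are independent and identically distributed, and their law gives positive probability to every open arc. Drift is not part of the model in [1]. Only our impossibility result needs it.

**Controller:** Each robot has a private random seed. The seeds are independent, identically distributed, and independent of the drifts. A controller is a measurable map, common to all robots, from the seed and all the robot's readings so far to $(\theta,d)$. It may depend on $n$, $\sigma$ and the environment. It is *memoryless* if it uses only the current readings and fresh random numbers.

**Target encapsulation:** A target is encapsulated when at least $n_g\ge1$ robot centers satisfy $r_g^{\rm safe}<\|\mathbf c-\mathbf c_g\|\le r_g^{\rm encap}$. The target is then removed together with $n_g$ of these robots. In [1] they remain in place; for one target this makes no difference. We assume $n\ge mn_g$.

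**Assumption 1.** Each signal function is continuous on $(0,\infty)$, strictly decreasing up to its range, and zero from there on. In addition, $B_r$ is Lipschitz on $[r/2,\infty)$ and has a continuous negative derivative on $(0,\beta_r)$.

**Assumption 2.** We have $r_r^{\rm safe}\ge2r$, $r_e^{\rm safe}>r$ and $r_g^{\rm safe}>0$. The ranges satisfy $\beta_r>r_r^{\rm safe}-r$, $\beta_e\ge r_e^{\rm safe}+r/4$ and $\beta_g\ge r_g^{\rm encap}$.

**Assumption 3.** Some circle about a target, with radius strictly between $r_g^{\rm safe}+2r$ and $r_g^{\rm encap}$, carries $n_g$ *docking points* that are pairwise more than $\beta_r+r$ apart.

Assumption 3 holds when $r_g^{\rm encap}>r_g^{\rm safe}+2r$ and $n_g$ is less than the bound $n_0$ of [1]. Put

$$s=\max(r_r^{\rm safe},\beta_r),\qquad s_e=\beta_e-r/4,\qquad \ell=2\big(r+\max(s,\beta_g,\beta_e)\big).$$

**Assumption 4.** The targets are more than $600\ell n$ from each other and from $\partial E$.

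Throughout, *constants* may depend on $r$, $d_{\max}$, $n_g$, the signal functions and the prescribed distances. They do not depend on $n$, $m$, $\sigma$, the size of $E$ or the drift law.

## III. Problem Formulation

A configuration is *admissible* if the robot centers are at least $s$ from each other, $r_g^{\rm safe}$ from the targets, and $s_e$ from $\partial E$. Every admissible configuration is safe.

A controller *guarantees encapsulation* if, from every admissible start and for every choice of errors, both of the following hold with probability one:

- the safety distances are respected at the end of every round;
- every target is eventually encapsulated.

We ask for which $n$ and $\sigma$ such a controller exists.

**Theorem III.1.** *Under Assumptions 1–4 there are constants $0<c<C$ with the following properties.*

*(a) If $n\sigma\le c$, a memoryless controller with a constant number of sensors guarantees encapsulation. It does not depend on $n$, and it only compares readings with thresholds.*

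*(b) If $n\sigma\ge C$, no controller guarantees encapsulation, for any number and placement of sensors.*

Sections IV and V prove (a), and Section VI proves (b).

## IV. Approach

A robot steps forward only when its readings certify that the step is safe. Otherwise it turns at random. The main task is to obtain, from summed signals, a certificate whose angular margin is only $O(\sigma)$.

### A. Sensor Placement

Describe another robot by its distance $x\ge s$ and its bearing $\varphi\in(-\pi,\pi]$, measured from the heading. Consider a rim sensor whose direction from the center makes an angle $\gamma\in[0,\pi]$ with that bearing. Its distance to the other robot is

$$G(x,\gamma)=\sqrt{x^2+r^2-2xr\cos\gamma}.$$

Since $x\ge2r$,

$$0<\partial_xG\le1,\qquad \partial_\gamma G=\frac{xr\sin\gamma}{G}\ge\tfrac23\,r\sin\gamma. \tag{1}$$

Since $s-r<\beta_r\le s$, there is an $\alpha_0\in(0,\pi/2)$ with $G(s,\alpha_0)=\beta_r$.

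**Lemma IV.1.** *There is a constant $\alpha\in(0,\alpha_0)$ with the following property. In an admissible configuration, a rim sensor within angle $\pi/2-\alpha$ of the heading senses at most one robot with $|\varphi|\ge\pi/2$.*

*Proof.* Such a sensed robot is at an angle $\gamma\in[\alpha,\alpha_0)$ from the sensor. Hence $|\varphi|<\pi/2+\alpha_0-\alpha$ and $G(x,\alpha)<G(s,\alpha_0)$. As $\alpha\to\alpha_0$, these inequalities confine it to shrinking neighborhoods of the two points $x=s$, $\varphi=\pm\pi/2$.

For $\alpha$ close to $\alpha_0$, each neighborhood holds at most one robot. Moreover, robots in different neighborhoods then have bearings more than $2\alpha_0$ apart, because $2\alpha_0<\pi$. One sensor cannot sense both. ∎

Fix this $\alpha$. Place an odd number of sensors evenly on the rim between the angles $\pm(\pi/2-\alpha)$, including both ends, with gaps of at most $\alpha$. Call the middle sensor the *nose*. The placement has two properties, for $\varepsilon,\delta\ge0$.

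- **(S1)** A robot with $|\varphi|=\pi/2-\varepsilon$ is within angle $\alpha-\min(\varepsilon,\alpha/2)$ of some sensor.
- **(S2)** A robot with $|\varphi|\ge\pi/2+\delta$ is at angle at least $\alpha+\delta$ from every sensor.

Define the positive constants

$$\delta_0=\frac{\alpha_0-\alpha}{2},\qquad \kappa=\tfrac23\,r\sin\frac\alpha2,\qquad b=\min_{[G(s,\alpha/2),\,G(s,\alpha+\delta_0)]}|B_r'|.$$

By (1), $\partial_\gamma G\ge\kappa$ for $\gamma\in[\alpha/2,\pi/2]$.

### B. Collision Avoidance

Let

$$\rho_1^2=(r_g^{\rm safe})^2+r^2,\qquad \rho_2^2=\rho_1^2+r\,r_g^{\rm safe}.$$

Then $\rho_1<\rho_2<r_g^{\rm safe}+r<\beta_g$. For a distance $\lambda$ chosen below, the robot applies three tests:

$$\tilde z_r\le B_r(\lambda)-\sigma\ \text{ at every sensor},\qquad \tilde z_g\le B_g(\rho_1)-\sigma\ \text{ and }\ \tilde z_e\le\sigma\ \text{ at the nose}. \tag{2}$$

A heading is *$\delta$-clear* for a robot if, with that heading:

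- every robot closer than $\beta_r+r$ has $|\varphi|\ge\pi/2+\delta$;
- the nose is at least $\rho_2$ from every target and at least $\beta_e$ from $\partial E$.

Fix a constant $\sigma_0>0$ such that $2\sigma_0$ is less than both $B_g(\rho_1)-B_g(\rho_2)$ and $\frac r8B_e(\beta_e-\frac r8)$.

**Lemma IV.2.** *Suppose that the configuration is admissible, $\sigma\le\sigma_0$, $0\le\delta\le\delta_0$, and*

$$G(s,\alpha/2)\le\lambda\le G(s,\alpha+\delta)-2\sigma/b. \tag{3}$$

*(i) If the tests pass, every other robot is at least $\lambda$ from every sensor, and the nose is at least $\rho_1$ from every target and $s_e$ from $\partial E$.*

*(ii) If the heading is $\delta$-clear, the tests pass whatever the errors are.*

*Proof.* (i) The true readings satisfy $z_r\le B_r(\lambda)$, $z_g\le B_g(\rho_1)$ and $z_e\le2\sigma$. Every term of a sum is at most the sum, which gives the first two claims. If the nose were within $s_e$ of $\partial E$, a piece of boundary of length $r/8$ would lie within $\beta_e-r/8$ of it. This would give $z_e>2\sigma$.

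(ii) By Lemma IV.1, each sensor senses at most one robot. By (S2), that robot is at least $G(s,\alpha+\delta)$ away. Hence (3) gives $z_r\le B_r(\lambda)-2\sigma$. The nose senses at most one target, so $z_g\le B_g(\rho_2)\le B_g(\rho_1)-2\sigma$. Finally, $z_e=0$. ∎

### C. Control for Each Robot

> **Algorithm 1** (step length $h$, threshold distance $\lambda$)
>
> 1. Toss a fair coin.
> 2. If it shows heads and the tests (2) pass, set $\theta=0$ and $d=h$.
> 3. Otherwise draw $\theta$ uniformly from $[0,2\pi)$ and set $d=0$.

Fix a constant $0<h_0\le\min(r,d_{\max})$ such that all strict inequalities in Assumption 3 have slack greater than $5h_0$. For Theorem III.1(a) we use

$$h=\sigma/b,\qquad \lambda=G(s+2h,\alpha),\qquad \delta=4h/\kappa. \tag{4}$$

Put $w=\pi/(18n)$. Choose $c$ so small that $n\sigma\le c$ implies $\sigma\le\sigma_0$, $h\le h_0$ and $\delta\le\min(\delta_0,w)$. Condition (3) then holds, because

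$$G(s,\alpha+\delta)\ge G(s,\alpha)+4h\ge\lambda+2h=\lambda+2\sigma/b.$$

## V. Safety and Liveness Guarantees

### A. Safety: Collision Avoidance

**Lemma V.1.** *If $n\sigma\le c$, Algorithm 1 with the parameters (4) preserves admissibility, whichever robots move in a round.*

*Proof.* Let a robot at $\mathbf c$ step in the unit direction $\mathbf u$. Before the step its nose is at $\mathbf c+r\mathbf u$. We use Lemma IV.2(i).

*Boundary.* The points of $E$ at least $s_e$ from $\partial E$ form a convex set. It contains the center and the nose, and hence $\mathbf c+h\mathbf u$.

*Targets.* The function $t\mapsto\|\mathbf c+t\mathbf u-\mathbf c_g\|^2-t^2$ is affine. It is at least $(r_g^{\rm safe})^2$ at $t=0$ and $t=r$, and hence at $t=h$.

*Robots.* Two robots at least $s+2h$ apart end the round at least $s$ apart. Suppose that they are closer and one of them moves. The other must have $|\varphi|>\pi/2$, since otherwise (S1) would put it closer than $\lambda$ to a sensor. Thus neither robot moves toward the other along the line that joined them, and their distance does not decrease. ∎

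### B. Absence of Deadlocks

The next lemma finds a robot that can leave a group. It is the source of the factor $1/n$.

**Lemma V.2.** *Let $P$ be a nonempty set of at most $n$ points, and let $S$ be a closed arc of directions of length $\pi/6$. There are $\mathbf x\in P$ and an arc $I\subset S$ of length $w$ with the following property. If $\mathbf x'$ is obtained from $\mathbf x$ by zero or more steps with directions in $I$, then for every $\mathbf u\in I$:*

*(i) $\langle\mathbf x',\mathbf u\rangle\ge\langle\mathbf y,\mathbf u\rangle$ for all $\mathbf y\in P$;*

*(ii) the angle between $\mathbf u$ and $\mathbf y-\mathbf x'$ is at least $\pi/2+w$ for all $\mathbf y\in P\setminus\{\mathbf x\}$.*

*Proof.* For each point of $P$, the directions $\mathbf e\in S$ in which it maximizes $\langle\cdot,\mathbf e\rangle$ over $P$ form an arc. These arcs cover $S$. Some point $\mathbf x$ is therefore a maximizer on an arc $J$ of length $\pi/(6n)=3w$. Let $I$ be the middle third of $J$.

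A step with direction in $I$ has positive inner product with every $\mathbf e\in J$. Hence $\langle\mathbf y-\mathbf x',\mathbf e\rangle\le0$ on $J$, which gives (i). It also shows that $J$ lies in the half-circle of directions centered at $\mathbf x'-\mathbf y$. Every $\mathbf u\in I$ is at least $w$ from the ends of that half-circle, which gives (ii). ∎

### C. Liveness: Encapsulating All Targets

We state the liveness argument in a form that Section VII can reuse.

**Lemma V.3.** *A controller guarantees encapsulation if it has the following two properties for every choice of errors.*

*(L1) Every nonzero step has the same length $h\le h_0$, and admissibility is preserved.*

*(L2) There are $K$ and $\epsilon>0$ such that the following holds after any history. Take any robot and any arc $I$ of length $w$ whose directions are all $w$-clear for it. With probability at least $\epsilon$, the next movement in the swarm occurs within $K$ rounds and is a step by that robot alone, with direction in $I$.*

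*Proof.* From any admissible configuration we construct a plan that encapsulates a target. At each stage the plan names one robot and one arc as in (L2), and it works whichever direction in the arc is taken.

*Following a path.* Put waypoints at intervals of at most $h$ along a path. Center the arc on the direction to the current waypoint, and pass to the next waypoint once the robot is within $2h$. A step from distance more than $2h$ reduces the distance by at least $h/2$. The robot thus takes a bounded number of steps per waypoint, stays within $3h$ of the path, and ends within $2h$ of its end.

Since $3h\le\ell/2$, all headings are $w$-clear if the path stays at least $\ell$ from the other robots, the targets and $\partial E$.

*Cutting the workspace.* Let $L=150\ell n$. Divide each axis of $E$ into intervals with lengths in $[L,2L]$. There are at most $2n$ robots and targets, so the coordinates within $10\ell$ of one of theirs have total length at most $40\ell n<L/3$. Choose a coordinate outside this set in the middle third of each interval.

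The resulting horizontal and vertical lines are at least $10\ell$ from every robot and target. They cut $E$ into cells of diameter less than $4L$. By Assumption 4, no cell touches two opposite walls. A cell containing a target contains no other target and touches no wall.

Choose $n$ parking spots, $10\ell$ apart, around the midpoint of one line.

*Parking every robot.* Take a cell that still contains robots not yet moved by the plan, and let $P$ be their centers. Choose an arc $S$ of length $\pi/6$ as follows.

- If the cell contains a target $g$, center $S$ on the direction from $\mathbf c_g$ to any point of $P$.
- Otherwise center $S$ on a diagonal direction pointing away from every wall that the cell touches.

Let $\mathbf x$ and $I$ be given by Lemma V.2. Move that robot in directions from $I$ until it first comes within $5\ell$ of a line. We check that these directions are $w$-clear at each of its positions $\mathbf x'$ before then.

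- The other robots of $P$ have bearing at least $\pi/2+w$, by Lemma V.2(ii). Parked robots, the contents of other cells and untouched walls are out of range.
- If the cell touches a wall, every $\mathbf u\in S$ has component at least $1/2$ along its inward normal. The nose is then at least $s_e+r/2>\beta_e$ from that wall.
- If the cell contains $g$, Lemma V.2(i) gives $\langle\mathbf x'-\mathbf c_g,\mathbf u\rangle\ge r_g^{\rm safe}/2$. Hence $\|\mathbf x'+r\mathbf u-\mathbf c_g\|\ge\rho_2$.

The robot has now traveled at least $5\ell$, so it is at least $2\ell$ from every wall. Lead it to the nearest line and along the lines to a free parking spot. Make detours around the disjoint disks of radius $2\ell$ about the occupied spots. This path has clearance at least $\ell$. Repeat until every robot is parked.

*Docking.* Choose a target $g$, and treat its docking points in turn. Lead a parked robot to the point at distance $2\ell$ from $\mathbf c_g$ on the ray through the docking point. A straight segment with detours around the disjoint disks of radius $2\ell$ about the targets and the other occupied spots has clearance at least $\ell$.

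Then lead the robot radially inward to the docking point. No point of this radial segment is closer to another docking point than its end is. By the choice of $h_0$, the robot stays more than $\beta_r+r$ from the docked robots and more than $r_g^{\rm safe}+2r$ from $\mathbf c_g$. All its headings are therefore $w$-clear, and it ends in the encapsulation annulus.

*Probability.* The number of steps in the plan is bounded by some $N$ that does not depend on the starting configuration. By (L2), after any history some target is encapsulated within $NK$ rounds with probability at least $\epsilon^N$. Hence some target is encapsulated almost surely. After its removal the configuration is admissible and enough robots remain, so the argument repeats. Safety follows from (L1). ∎

*Proof of Theorem III.1(a).* Lemma V.1 gives (L1). For (L2), suppose that all coins show tails in one round. The chosen robot's next heading is then uniform, whatever the drift law, and lies in $I$ with probability $w/2\pi$. Suppose also that only its coin shows heads in the next round. Since $\delta\le w$, Lemma IV.2(ii) shows that it steps. Thus (L2) holds with $K=2$ and $\epsilon=4^{-n}w/2\pi$. ∎

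The same proof covers any fixed schedule in which every robot acts at least once in every $k$ consecutive rounds. Use the chosen robot's next two activations, with $K=2k$ and $\epsilon=4^{-kn}w/2\pi$. This includes the unequal update frequencies simulated in [1].

## VI. Loss of the Guarantee in Large Swarms

We now prove Theorem III.1(b) in a more specific form. One starting configuration and one error rule defeat all controllers.

Let $R_{\min}$ be the radius of a regular $n$-gon of side $r_r^{\rm safe}$. Then

$$R_{\min}=\frac{r_r^{\rm safe}}{2\sin(\pi/n)}\ge\frac{nr}{\pi}. \tag{5}$$

**Theorem VI.1.** *There is a constant $C$ such that the following holds for $n\sigma\ge C$ and any sensor placement. Let the robots start at the vertices of a regular $n$-gon of any radius $R_0\ge R_{\min}$, heading along the counterclockwise tangents. Suppose that the concentric disk of radius $R_0+3r$ lies in $E$ and receives no target or boundary signal.*

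*Then there is an error rule, depending only on the current positions and headings, under which every controller has one of these outcomes with positive probability:*

*(i) two robots come closer than $r_r^{\rm safe}$;*

*(ii) every robot travels a finite total distance and never leaves the disk.*

Since $\sigma\le1$, we may assume below that $n$ exceeds any given constant.

### A. Virtual Rows

Put the origin at the center of the polygon. Describe a robot by its distance $R$ from the origin and by the angle $\psi$ from the counterclockwise tangent to its heading. Thus $\psi=\pi/2$ points inward. After the action $(\theta,d)$, its new radius $R^+$ satisfies

$$(R^+)^2=R^2+d^2-2Rd\sin(\psi+\theta). \tag{6}$$

Let $Z(R,\psi)$ be the vector of robot-signal readings of a robot in an infinite straight row of spacing $2\pi R/n$, heading at angle $\psi$ to the row. A half-turn about the robot preserves the row, so

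$$Z(R,\psi+\pi)=Z(R,\psi).$$

Put $\Delta=\pi/\lfloor nr/(2\pi d_{\max})\rfloor$. By (5), for large $n$,

$$2\pi d_{\max}/R_{\min}\le\Delta\le\pi/2,\qquad \Delta=O(1/n). \tag{7}$$

The *symbol* of a robot is the pair

$$(k,j)=\big(\lfloor R/r\rfloor,\ \lfloor(\psi\bmod\pi)/\Delta\rfloor\big).$$

**Error rule:** A robot with symbol $(k,j)$ receives $Z(kr,j\Delta)$ whenever this vector is defined and is within $\sigma$ of its true robot-signal readings at every sensor. Otherwise it receives the true readings. The other two signals are reported exactly.

**Lemma VI.2.** *If $C$ is large enough, there is an $\eta_0\in(0,r]$ with the following property. Suppose that each robot is within $\eta_0$ of its vertex of a regular $n$-gon centered at the origin, with radius $R\in[R_{\min},R_0+r]$. Then, whatever the headings, each robot receives the vector $Z(kr,j\Delta)$ of its own symbol.*

*Proof.* First take an exact polygon. We compare the readings of a robot at angle $\psi$ with $Z(R',\psi')$, where $|R'-R|\le2r$ and $\psi'$ is within $\Delta$ of $\psi$ modulo $\pi$. By periodicity we may assume $|\psi'-\psi|\le\Delta$. For large $n$ we have $R'\ge3R/4$.

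Use coordinates centered at the robot, with first axis along the tangent, and put $t_i=2\pi iR/n$. The $i$th neighbor in the row is at $(t_iR'/R,0)$. For $0<|i|\le n/2$, the $i$th neighbor on the polygon is within $t_i^2/(2R)$ of $(t_i,0)$ and at least $2|t_i|/\pi$ from the robot.

In both arrangements, only indices with $|t_i|<2(\beta_r+r)$ contribute to the readings. Their number is bounded by a constant, because $t_1\ge r_r^{\rm safe}$. For each of them, the two positions differ by $O(1/R)=O(1/n)$. The change of heading moves a sensor by at most $r\Delta=O(1/n)$.

All distances from a sensor to a source are at least $r/2$. By Assumption 1, the readings therefore differ by at most $C_0/n$ for a constant $C_0$. This bound holds at every point of the robot's body.

Take $C\ge2C_0$, so that the difference is at most $\sigma/2$. Displacing the robots by at most a sufficiently small $\eta_0\le r$, with their angles $\psi$ kept, changes the true readings by at most $\sigma/2$. It also leaves $|kr-R|\le2r$. ∎

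The symbol does not reveal whether a robot faces inward or outward. The next lemma exploits this. Put $\mu=\Delta/(4\pi)$.

**Lemma VI.3.** *For every $R\ge R_{\min}$, heading index $j$ and action $(\theta,d)$, there is an open arc of angles $\psi$ with index $j$ on which $R^+\le R-\mu d$.*

*Proof.* The interval $[j\Delta,(j+1)\Delta)$ contains an open subinterval on which $\psi+\theta$ is more than $\Delta/4$ from every multiple of $\pi$. On this subinterval or on its translate by $\pi$,

$$\sin(\psi+\theta)\ge\sin(\Delta/4)\ge2\mu.$$

By (7), $d\le2\mu R$. So (6) gives $(R^+)^2\le R^2-2\mu Rd\le(R-\mu d)^2$. ∎

### B. One Robot in a Virtual Row

Fix a controller. The *solo process* is the motion of one robot that starts at a vertex of the initial polygon and always receives the vector $Z(kr,j\Delta)$ of its symbol. Its other two signals are zero. We freeze it as soon as its radius $R_t$ leaves $[R_{\min},R_0+r)$.

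**Lemma VI.4.** *At least one of the following events has positive probability for the solo process.*

*(A) It is frozen at a radius below $R_{\min}$.*

*(B) It is never frozen, and it travels a finite total distance.*

*Proof.* Suppose that (A) has probability zero. Let

$$R_*=\inf\{x:\ \mathbb P(R_t<x\text{ for some }t)>0\}.$$

Then $R_{\min}\le R_*\le R_0$, and almost surely $R_t\ge R_*$ for all $t$.

Put $k_*=\lfloor R_*/r\rfloor$. Choose $\varepsilon>0$ so small that every radius in

$$U=[R_*,\ R_*+\varepsilon+\varepsilon/\mu]$$

has index $k_*$ and is less than $R_0+r$. Choose $T$ such that the event $F=\{R_T<R_*+\varepsilon\}$ has positive probability.

Take a finite word $v=(j_1,\dots,j_q)$ of heading indices. Suppose that, after its first $T$ readings, the controller were shown the symbols $(k_*,j_1),\dots,(k_*,j_q)$. Let $F_v\subset F$ be the event that it would then command steps of total length greater than $\varepsilon/\mu$. This event, and the $q$ actions in question, are determined by the seed and the first $T$ drifts.

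We claim that $\mathbb P(F_v)=0$. Condition on the seed and those drifts, within $F_v$. Later drifts are independent of them and have full support. So, with positive probability, each of the next $q$ angles falls in the arc that Lemma VI.3 provides for the current radius, the index $j_i$ and the $i$th action.

Along such a continuation the radius does not increase, and almost surely it stays at least $R_*$. By induction, the symbols shown are exactly $(k_*,j_i)$, and the robot performs those $q$ actions. Its radius therefore falls by more than $\varepsilon$ and ends below $R_*$. This has probability zero, which proves the claim.

There are countably many words, so almost surely no $F_v$ occurs. On $F$ we now argue by induction over the rounds after $T$. As long as the radius has stayed in $U$, all symbols since time $T$ have index $k_*$. The total distance commanded since time $T$, including the next step, is then at most $\varepsilon/\mu$. So the next radius is again in $U$. Thus (B) holds almost surely on $F$. ∎

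This argument places no restriction on the controller's memory. Whatever the robot remembers, a sequence of readings that permits further movement is consistent with all of that movement being inward.

### C. The Whole Swarm

*Proof of Theorem VI.1.* Use each robot's seed and drifts to run a solo process from its own vertex. Rotate the $n$ trajectories so that they start at the same vertex. This gives independent copies $X^1,\dots,X^n$ of one random sequence $X=(X_t)_{t\ge0}$ in the plane.

By Lemma VI.4, we can choose an event $H$ of positive probability of one of two kinds: (A) with freezing at a fixed time $T$, or (B). On $H$ the sequence $X$ converges.

Convergent sequences form a separable space in the supremum distance, so a measure on them is concentrated on its support. Hence there is a trajectory $x$, realized on $H$, such that

$$p_\eta=\mathbb P\Big(H\text{ and }\sup_t\|X_t-x_t\|<\eta\Big)>0\qquad\text{for every }\eta>0.$$

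Take $\eta\le\eta_0$. With probability $p_\eta^{\,n}>0$, this event occurs for all $n$ copies. At each time $t$, the solo robots are then within $\eta$ of the vertices of the regular $n$-gon centered at the origin with a vertex at $x_t$.

On this event the real swarm coincides with the solo processes, up to time $T$ in case (A) and forever in case (B). Indeed, suppose that they agree up to a time $t$ before any freezing. Then $R_{\min}\le\|x_t\|<R_0+r$. By Lemma VI.2, every real robot receives the readings of its own symbol, and it senses no target or boundary. It therefore takes the same action as its solo copy.

In case (A), $\|x_T\|<R_{\min}$. For small $\eta$, adjacent robots are closer than $r_r^{\rm safe}$ at time $T$, which is outcome (i). Case (B) gives outcome (ii). ∎

*Proof of Theorem III.1(b).* Take $R_0=\ell n$, and center the polygon $300\ell n$ from each of two adjacent walls. By Assumption 4, the disk of Theorem VI.1 receives no target or boundary signal and meets no encapsulation annulus. The robots start at least $4\ell$ apart, so the start is admissible and no robot senses another. Each outcome of Theorem VI.1 violates the guarantee. ∎

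## VII. Analysis of Swarm Behavior

The lower bound uses the absence of communication, simultaneous motion and an absolute error floor. We show that none of these three can be dropped.

**Effect of communication and of taking turns:** Give each robot a *flag*: a second emitter that it can switch on or off, and whose state it knows. The flag signal $B_f$ is summed over the other robots and is read with error at most $\sigma$. It is strictly decreasing up to a range of at least $s+4r$, and zero beyond.

**Theorem VII.1.** *Under Assumptions 1–4 there is a constant $\sigma_1>0$ such that, for $\sigma\le\sigma_1$ and every $n$, encapsulation is guaranteed by a controller independent of $n$ in each of these settings:*

*(i) the robots are memoryless and act one at a time, in a fixed cyclic order;*

*(ii) the robots act simultaneously, and each has a flag as its only memory.*

*Proof.* Use Algorithm 1 with

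$$h=\min\Big(h_0,\frac{\kappa\alpha}{2\pi}\Big),\qquad \lambda=G(s,\alpha)-\frac{\kappa\alpha h}{8\pi s}.$$

For $\sigma$ below a constant, (3) holds with $\delta=0$. Every $w$-clear heading therefore passes the tests, whatever $n$ is. The boundary and target parts of Lemma V.1 are unchanged.

We claim that a step ends at least $s$ from the old position of every other robot. Suppose not, and let the other robot have distance $x\ge s$ and bearing $|\varphi|=\pi/2-\varepsilon$. Then

$$x^2+h^2-2xh\sin\varepsilon<s^2.$$

This gives $x<s+h\le2s$ and $\varepsilon\ge\sin\varepsilon>h/(4s)$. Projecting onto the direction of the other robot also gives $x<s+h\varepsilon$.

Since $\varepsilon\le\pi/2$, we have $\min(\varepsilon,\alpha/2)\ge\alpha\varepsilon/\pi$. By (S1) and (1), the other robot's distance from some sensor is at most

$$G(s,\alpha)-\frac{\kappa\alpha}{\pi}\varepsilon+h\varepsilon\ \le\ G(s,\alpha)-\frac{\kappa\alpha}{2\pi}\varepsilon\ <\ \lambda.$$

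This contradicts Lemma IV.2(i) and proves the claim.

In setting (i), the claim gives (L1). Property (L2) holds as for any fixed schedule in Section V.

In setting (ii), each robot resets its flag by a fair coin at the end of every round. It may step only if, in addition to the conditions of Algorithm 1, its flag is on and the flag reading at its nose is at most $\sigma$. Take $2\sigma_1<B_f(s+3r)$. Two robots that move in the same round are then more than $s+2r\ge s+2h$ apart. Together with the claim, this gives (L1).

For (L2), use the two rounds from the proof of Theorem III.1(a). Require also that only the chosen robot switches its flag on at the end of the first. This costs a further factor $2^{-n}$. Lemma V.3 completes both cases. ∎

**Effect of the noise model:** The simulations in [1] use multiplicative noise, which almost surely preserves the distinction between a zero and a nonzero reading. That distinction is enough to keep robots apart at any noise level.

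**Proposition VII.2.** *Let Assumptions 1–4 hold. Suppose that robot-signal readings are multiplied by arbitrary positive factors and have no other error, while the other signals have error at most $\sigma_0$. Then, for every $n$, a memoryless controller with a constant number of sensors guarantees encapsulation. Its step length and sensor positions depend on $n$.*

*Proof.* Let $\delta=\min(w,\alpha_0/2)$, and place the sensors as in Section IV with $\alpha=\alpha_0-\delta$. Choose $0<h\le h_0$ with $G(s+2h,\alpha)\le\beta_r$. Replace the first test in (2) by the requirement that all robot-signal readings be zero, and use $\sigma_0$ in the other two.

If the new test passes, every other robot is at least $G(s+2h,\alpha)$ from every sensor, so the proof of Lemma V.1 applies. If the heading is $w$-clear, (S2) puts every other robot at least $G(s,\alpha_0)=\beta_r$ from every sensor, so the test passes. Properties (L1) and (L2) follow as before. ∎

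By Theorem VI.1, this robustness is lost in large swarms under any fixed additive error, however small.

## VIII. Conclusion

We considered identical non-communicating robots that move simultaneously, with drifting headings, in a spacious square workspace. Safe encapsulation with probability one is possible up to a swarm size of order $1/\sigma$ and impossible beyond it. Memory, computation and additional sensors change this limit by at most a constant factor, whereas one on/off signal removes it.

Three questions remain open. We do not know whether a limit persists when headings are exact. We have not determined the best trade-off between failure probability and completion time above the limit. We also do not know whether polynomial completion time is possible below it under worst-case errors.
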